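# Binary Hypothesis Testing with Dependent Byzantine Sensors: The Security–Efficiency Trade-off Beyond Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center tests a binary hypothesis with $k$ rounds of data from $m$ sensors, up to $n$ of which may be controlled by an attacker. For independent and identical sensors, Ren, Yan and Mo found the achievable pairs of error exponents without attack (efficiency) and under attack (security). We weaken the hypotheses of their theorem and sharpen its conclusion. First, we determine the achievable region when the sensors are arbitrarily dependent, with no moment conditions. Second, when the joint laws have positive densities, we determine the optimal error probability under attack up to a constant factor, at every efficiency below the maximum that permits positive security. Third, in the original model, we determine the whole trade-off between the error probabilities up to an exponentially small relative error, and attain it with trimmed sums of log-likelihood ratios.

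**Index Terms.** Hypothesis testing, Byzantine attacks, dependent sensors, security, efficiency, exact asymptotics.

## I. Introduction

*Background and Motivations:* A detector that guards against compromised sensors should also work well when none is compromised. Ren, Yan and Mo [1] measured these two requirements by error exponents and found the exact trade-off for i.i.d. sensors. They left two questions open: measurements that are not i.i.d., and the finite-time performance of detectors with equal exponents.

Both questions matter. Sensors that watch a common signal are dependent, and dependence can expose a forged report. Detectors with equal exponents can have error probabilities that differ by several orders of magnitude.

*This Work and its Contributions:* Let $\epsilon_k^*(z)$ be the smallest worst-case error under attack among detectors whose attack-free error is at most $e^{-kz}$.

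1. For arbitrary dependence among the sensors, we give the best security $S(z)$ at efficiency $z$ by a formula that involves a single round of data.
2. For positive joint densities, we prove that $\epsilon_k^*(z)$ has exact order $k^{-\Gamma(z)}e^{-kS(z)}$, with $\Gamma$ explicit (Corollary 1).
3. In the model of [1], we determine $\epsilon_k^*(z)$ within a factor $1+O(e^{-ck})$. The same precision holds for the joint trade-off among all attack sizes (Theorem 3 and Corollaries 2 and 3).

Independence over time is assumed throughout.

*Related Literature:* The one-shot Byzantine problem was studied in [2], and a trimmed-sum detector of maximal security was given in [3]. Heterogeneous sensors were considered in [4]. Mallick and Chebolu [5] recently found the maximal security of independent heterogeneous sources on a network. They point out that correlated sources need a different coupling or information quantity.

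Testing between two convex sets of laws against an adaptive adversary was solved on finite alphabets in [6] for the Stein and Chernoff exponents, and in [7] for the full curve of exponents. Our first contribution carries that approach to unions of undominated convex sets on general alphabets. The closest result to our second contribution is [8, Prop. 2], which gives the polynomial order for i.i.d. samples from convex classes of full support on a finite alphabet. Our attacker has memory and may send values outside the support, so that result does not apply.

Several ingredients come from earlier work. Sets of laws that traitors can simulate from their own data appear in [9]. The minimax score of Lemma 2 goes back to Le Cam and Birgé; see [10]. Combining pairwise tests is standard and is used in [5], [10]. The distribution-flipping attack is used in [1], and Algorithm 2 builds on the trimmed sum of [3]. Sharp asymptotics for finitely many simple hypotheses, which are related to our proof of Theorem 3, were studied in [11].

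*Organization:* Section II formulates the problem and Section III recalls standard tools. The results are in Section IV, with extensions in Section V and examples in Section VI. Section VII concludes, and the appendices contain the proofs.

*Notations:* A law and its density share a symbol, and $p^k$ is a $k$-fold product. We write $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants for large $k$. Constants may depend on the model and on $z$, but not on $k$.

## II. Problem Formulation

Given the state $\theta\in\{0,1\}$, the vectors $\mathbf y(t)\in\mathbb R^m$, $t=1,2,\dots$, are i.i.d. with law $P_\theta$. Their coordinates may be dependent.

**Assumption 1.** The laws $P_0$ and $P_1$ are distinct and mutually absolutely continuous.

A detector $f=(f_k)$ maps the reports $\mathbf y'(1),\dots,\mathbf y'(k)$ to the probability of deciding $1$.

### A. Attack Model

We keep the attacker of [1], and fix $1\le n\le m$.

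**Assumption 2.** The attacker holds a fixed set $\mathcal I$ of at most $n$ sensors, and the other sensors report truthfully. It knows $\theta$, $P_0$, $P_1$ and $f$. Its report $\mathbf y'_{\mathcal I}(t)$ is any measurable function of $\mathbf y_{\mathcal I}(1),\dots,\mathbf y_{\mathcal I}(t)$ and of private randomness.

Assumptions 1 and 2 are always in force. The next one is used only where stated.

**Assumption 3.** Both $P_0$ and $P_1$ have strictly positive densities with respect to a product probability measure $\kappa=\kappa_1\times\dots\times\kappa_m$.

This covers independent sensors, nonsingular Gaussian vectors, and full-support laws on finite alphabets.

### B. Detection Performance

Let $e_k(\theta,i)$ be the supremum of the error probability of $f_k$ in state $\theta$, over all attacks on $i$ sensors. Put $\epsilon_k(i)=\max_\theta e_k(\theta,i)$. The efficiency and the security are
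$$\mathcal E(f)=\liminf_{k\to\infty}-\frac{\log\epsilon_k(0)}k,\qquad \mathcal S(f)=\liminf_{k\to\infty}-\frac{\log\epsilon_k(n)}k .$$
In [1] the attack is fixed before the limit is taken. Our converse for the exponents uses attacks that do not depend on $k$, so the region below is the same under both conventions.

### C. Problems of Interest

We seek the achievable pairs of efficiency and security, and the finer quantity
$$\epsilon_k^*(z)=\inf_{f_k}\{\epsilon_k(n):\ \epsilon_k(0)\le e^{-kz}\}.$$

## III. Preliminary: Tilting and Concentration Functions

For laws $p,q$ and $0<s<1$, let
$$\Psi(s)=\Psi_{p,q}(s)=\log\int p^{1-s}q^s\le0 .$$
The integral is jointly concave in $(p,q)$, and it does not decrease when one passes to marginals.

If $p$ and $q$ are not mutually singular, $\Psi$ is smooth and convex. Under the tilted law $r_s=p^{1-s}q^se^{-\Psi(s)}$, the variable $L=\log(q/p)$ has mean $\Psi'(s)$ and variance $\Psi''(s)$. Let $\Lambda$ be the sum of $L$ over $k$ samples. A change of measure gives, for every test $\phi$ and real $\tau$,
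$$\int\phi\,dp^k+e^{-\tau}\!\int(1-\phi)\,dq^k\ \ge\int\min(p^k,e^{-\tau}q^k)\ \ge\ e^{k\Psi(s)-s\tau}\,\mathbb E_{r_s^k}e^{-|\Lambda-\tau|}. \tag{1}$$
By Jensen's inequality,
$$\mathbb E_{r_s^k}e^{-|\Lambda-\tau|}\ge\exp\big(-|k\Psi'(s)-\tau|-\sqrt{k\Psi''(s)}\big). \tag{2}$$

Let $Q(X;h)=\sup_x\mathbb P(x\le X\le x+h)$. The Kolmogorov–Rogozin inequality [12] states that for independent $X_t$ and an absolute constant $K_0$,
$$Q\Big(\sum_tX_t;h\Big)\le K_0\Big(\sum_t\big(1-Q(X_t;h)\big)\Big)^{-1/2}. \tag{3}$$

## IV. Main Results

### A. Technical Preliminaries

Draw $\mathbf y\sim P_\theta$ and replace $\mathbf y_{\mathcal I}$ by the output of a Markov kernel whose input is $\mathbf y_{\mathcal I}$. Let $\mathcal P_\theta(\mathcal I)$ be the set of laws obtained in this way. It is convex and contains $P_\theta$.

Let $\mathbb S$ consist of $\emptyset$ and all sets of $n$ sensors, and let $N=|\mathbb S|$. A pair $\pi=(\mathcal I,\mathcal J)\in\mathbb S^2$ represents two rival explanations of the reports: state $0$ with $\mathcal I$ compromised, and state $1$ with $\mathcal J$ compromised. Define
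$$\psi_\pi(s)=\sup_{p\in\mathcal P_0(\mathcal I),\ q\in\mathcal P_1(\mathcal J)}\Psi_{p,q}(s),$$
$$I_0^\pi(x)=\sup_{0<s<1}\{sx-\psi_\pi(s)\},\qquad I_1^\pi(x)=I_0^\pi(x)-x. \tag{4}$$
We omit $\pi$ when it is fixed.

The function $\psi$ is convex and $\Psi_{P_0,P_1}\le\psi\le0$, so $\psi(0+)=\psi(1-)=0$. Hence $I_0$ is convex, nondecreasing and unbounded, with infimum $0$. The same holds for $I_1$, with "nonincreasing" in place of "nondecreasing". Each therefore takes every positive value exactly once. Where both are positive, the supremum in (4) is attained.

Let $E_{\max}=-\min_s\Psi_{P_0,P_1}(s)$. For $z>0$ and $\pi\ne(\emptyset,\emptyset)$, define:

| Pair $\pi$ | $x_\pi$ | $S_\pi(z)$ | $\gamma_\pi$ |
|---|---|---|---|
| $\mathcal I,\mathcal J\neq\emptyset$ | $0$ | $I_0(0)$ | $1/2$ |
| $\mathcal I=\emptyset$ | root of $I_0(x)=z$ | $I_1(x_\pi)$ | $1/(2s_\pi)$ |
| $\mathcal J=\emptyset$ | root of $I_1(x)=z$ | $I_0(x_\pi)$ | $1/(2-2s_\pi)$ |

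Here $s_\pi$ is the maximizer in (4) at $x_\pi$. It is used only when Assumption 3 holds and $S_\pi(z)>0$, and Appendix B shows that it is then unique. Finally, set
$$S(z)=\min_\pi S_\pi(z),\qquad \Gamma(z)=\min\{\gamma_\pi:\ S_\pi(z)=S(z)\}.$$

### B. Fundamental Limits

The first parts of the next two theorems are proved in Appendix A, and the second parts in Appendix B.

**Theorem 1.**

1. *Every detector has $\mathcal E(f)\le E_{\max}$. If $\mathcal E(f)\ge z>0$, then $\mathcal S(f)\le S(z)$.*
2. *Let Assumption 3 hold, $0<z<E_{\max}$ and $S(z)>0$. There is $c_1>0$ such that $\epsilon_k^*(z)\ge c_1k^{-\Gamma(z)}e^{-kS(z)}$ for large $k$.*

### C. Achievability

**Algorithm 1.**

1. For each $(\mathcal I,\mathcal J)\in\mathbb S^2$, evaluate a test $\phi_{\mathcal I\mathcal J}$ between the two explanations.
2. Output $f_k=\min_{\mathcal I}\max_{\mathcal J}\phi_{\mathcal I\mathcal J}$.

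Each test compares a running sum $\sum_tg(\mathbf y'(t))$ with a threshold. For the sharp bound it also keeps two counters, described in Appendix B.

**Theorem 2.** *The tests in Algorithm 1 can be chosen to give either of the following.*

1. *For $0<z\le E_{\max}$ and every $k$: $\ \epsilon_k(0)\le e^2Ne^{-kz}$ and $\epsilon_k(n)\le e^2Ne^{-kS(z)}$.*
2. *Under the hypotheses of Theorem 1(2), for some $c_2$ and all large $k$: $\ \epsilon_k(0)\le e^{-kz}$ and $\epsilon_k(n)\le c_2k^{-\Gamma(z)}e^{-kS(z)}$.*

**Corollary 1.** *For $z_e>0$, a detector with $\mathcal E(f)\ge z_e$ and $\mathcal S(f)\ge z_s$ exists if and only if $z_e\le E_{\max}$ and $z_s\le S(z_e)$. Under the hypotheses of Theorem 1(2),*
$$\epsilon_k^*(z)\asymp k^{-\Gamma(z)}e^{-kS(z)}.$$

**Remark 1.** Let $P_0=\nu^m$, $P_1=\mu^m$ and $C=-\min_s\Psi_{\nu,\mu}(s)$. Then $\psi_\pi=(m-|\mathcal I\cup\mathcal J|)\Psi_{\nu,\mu}$. The upper bound follows by passing to the sensors outside $\mathcal I\cup\mathcal J$. It is attained when each attacker sends a constant on $\mathcal I\cap\mathcal J$ and samples from the wrong hypothesis on its other sensors.

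Thus $E_{\max}=mC$ and $S(z)=\min\{(m-2n)^+C,h(z)\}$, where $h$ is the trade-off function of [1], extended by zero. This recovers the region of [1] without its moment assumptions.

### D. Special Case: Independent and Identical Sensors

Let $P_0=\nu^m$, $P_1=\mu^m$ and $m>2n$. Let $\mathcal R_\ell$ be the compact convex set of error pairs $(\alpha,\beta)$ of tests of $\nu^\ell$ against $\mu^\ell$. Each pair is matched or improved by a Neyman–Pearson test, which is a nondecreasing function $\mathbb R\to[0,1]$ of the log-likelihood ratio.

Fix a set $\mathcal N\subseteq\{0,\dots,n\}$ of attack sizes. For $i,j\in\mathcal N$, choose a Neyman–Pearson test $\phi_{ij}$ for $(m-i-j)k$ samples, with errors $(\alpha_{ij},\beta_{ij})$. Put
$$A_i=\sum_{j\in\mathcal N}\binom{m-i}{j}\alpha_{ij},\qquad B_j=\sum_{i\in\mathcal N}\binom{m-j}{i}\beta_{ij}. \tag{5}$$

**Algorithm 2.**

1. Compute $\Lambda_l=\sum_{t\le k}\log\frac{d\mu}{d\nu}(y_l'(t))$ for each sensor $l$, using a finite version of the log-likelihood ratio. Sort these numbers.
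2. Let $T_{ij}$ be their sum after the $i$ largest and the $j$ smallest are removed.
3. Output $f_k=\min_{i\in\mathcal N}\max_{j\in\mathcal N}\phi_{ij}(T_{ij})$.

Given the thresholds, this takes $O(m\log m+|\mathcal N|^2)$ operations per round. The following results are proved in Appendices C and D.

**Theorem 3.**

1. *For each $\delta>0$ there are $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, and let $f_k$ be any detector with $\epsilon_k(i)\le e^{-k\delta}$ for all $i\in\mathcal N$. Then there are tests $\phi_{ij}$ such that*
$$A_i\le(1+e^{-ck})\,e_k(0,i),\qquad B_j\le(1+e^{-ck})\,e_k(1,j)\qquad(i,j\in\mathcal N).$$
2. *For every $k$ and every choice of tests, Algorithm 2 has $e_k(0,i)\le A_i$ and $e_k(1,j)\le B_j$.*

So Algorithm 2 matches any detector with exponentially small errors, in both states and at all attack sizes together, up to a factor $1+e^{-ck}$.

**Corollary 2.** *Let $0<z<mC$, $S(z)>0$ and $a_k=e^{-kz}/\binom mn$. Within $\mathcal R_{(m-n)k}$, let $X_k$ be the least $\beta$ subject to $\alpha\le a_k$, and let $Y_k$ be the least $\alpha$ subject to $\beta\le a_k$. For some $c>0$,*
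$$\epsilon_k^*(z)=\big(1+O(e^{-ck})\big)\min_{(\alpha,\beta)\in\mathcal R_{(m-2n)k}}\max\Big\{Y_k+\tbinom{m-n}{n}\alpha,\ X_k+\tbinom{m-n}{n}\beta\Big\}.$$

Let $\varepsilon_\ell=\min_{\mathcal R_\ell}\max(\alpha,\beta)$ be the classical minimax error.

**Corollary 3.** *For $0\le i\le n$ and some $c>0$,*
$$\inf_{f_k}\epsilon_k(i)=\big(1+O(e^{-ck})\big)\binom{m-i}{i}\varepsilon_{(m-2i)k}. \tag{6}$$
*If $\Psi_{\nu,\mu}'(1/2)=0$, a single detector attains (6) for all $i=0,\dots,n$.*

**Remark 2.** The last hypothesis is the symmetry condition under which [1] shows that the exponents involve no trade-off. By Corollary 3, the error probabilities then involve none either, apart from an exponentially small relative loss.

## V. Extension

### A. Secure Sensors

Appendices A and B never use the sizes of the sets in $\mathbb S$. Theorems 1 and 2 therefore hold for any family of vulnerable sets, for example those that avoid given secure sensors.

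### B. Stronger Attackers

Appendix A uses three facts. The classes are convex, weakly compact and contain $P_\theta$. Given the past, the law of the next report lies in its class. Every law in a class can be played i.i.d. The first parts of Theorems 1 and 2 therefore extend as follows.

1. An attacker that also overhears all past measurements has the same classes, so the region is unchanged.
2. An attacker that picks a new set before each round has the single class $\operatorname{conv}\bigcup_{\mathcal I}\mathcal P_\theta(\mathcal I)$.
3. An attacker that sees all current measurements can produce any law with the correct marginal outside $\mathcal I$.

In the third case, $\psi_\pi$ is the function $\Psi$ of the two marginals on $\mathcal K=(\mathcal I\cup\mathcal J)^c$. Each attacker attains this by sending a constant on $\mathcal I\cap\mathcal J$ and drawing its other reports from the wrong hypothesis, conditionally on $\mathbf y_{\mathcal K}$.

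## VI. Numerical Examples

### A. Dependent Sensors

Let $m=3$, $n=1$ and $y_l(t)=\sqrt3\,\theta\,\xi(t)+v_l(t)$, where all $\xi(t)$ and $v_l(t)$ are independent with standard normal density $\varphi$.

Consider $\pi=(\{1\},\{2\})$. The attacker of sensor 2 can do no better than send independent standard noise, which removes that coordinate. The attacker of sensor 1 chooses an arbitrary law $\zeta$, independent of the other sensors. Put $F(y_1)=\int\varphi(y_3)^{1-s}P_1(y_1,y_3)^s\,dy_3$. Hölder's inequality gives $\sup_\zeta\int\zeta^{1-s}F=(\int F^{1/s})^s$, and so
$$\psi_\pi(s)=\frac{1-s}2\log\frac7{7-3s}-\frac s2\log(4-3s).$$

Hence $I_0^\pi(0)\approx0.177$. Pairs of equal singletons give $0.225$, so the maximal security is about $0.177$. Deleting $2n$ sensors, which is the correct rule under independence, would give only $0.117$. By Section V, that smaller value is the maximal security against an attacker that sees all current measurements. For independent sensors the two attackers are equally strong.

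### B. Comparison with the Detector of [1]

Let $\nu$ and $\mu$ be normal with unit variance and means $0$ and $1$. Take $m=9$ and $n=2$. The detector of [1] with $z_s=5/8$ has maximal efficiency and security. Its worst-case error is $\mathbb P(\chi_7^2\ge5k/4)$, approached by sending very large values.

Algorithm 2 with $\mathcal N=\{0,2\}$ and thresholds $(j-i)k/4$ has the same two exponents. By (5), its worst-case error is at most $21\bar\Phi(\sqrt{5k}/2)+\bar\Phi(3\sqrt{k/7})$, where $\bar\Phi$ is the normal tail. The ratio of the two errors grows like $k^3$.

| $k$ | 10 | 40 | 160 |
|---|---|---|---|
| Detector of [1] | $8.5\cdot10^{-2}$ | $1.4\cdot10^{-8}$ | $1.1\cdot10^{-39}$ |
| Algorithm 2 (upper bound) | $4.5\cdot10^{-3}$ | $1.7\cdot10^{-11}$ | $2.2\cdot10^{-44}$ |

## VII. Conclusion and Future Work

We found the security–efficiency region for dependent sensors and, under positive densities, the exact order of the optimal error. For i.i.d. sensors we reduced the finite-time trade-off to classical Neyman–Pearson curves, with an exponentially small relative error. Three problems remain open: the leading constant for dependent sensors, a way to avoid the $N^2$ comparisons of Algorithm 1, and dependence over time.

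## Appendix A: The Proof of Theorems 1(1) and 2(1)

Fix $\pi=(\mathcal I,\mathcal J)$. Below, $p$ ranges over $\mathcal P_0(\mathcal I)$ and $q$ over $\mathcal P_1(\mathcal J)$. For a test $\phi$, let $\alpha(\phi)$ be its worst error in state $0$ over attacks on $\mathcal I$. Let $\beta(\phi)$ be its worst error in state $1$ over attacks on $\mathcal J$.

**Lemma 1.** *Let $s$ attain the supremum in (4) at $x$. There is $B<\infty$ such that for every $\eta\in(0,1)$ some $(p,q)$ satisfies*
$$\Psi(s)\ge\psi(s)-\eta,\qquad|\Psi'(s)-x|\le\eta,\qquad\mathbb E_{r_s}|L|^3\le B.$$

*Proof.* Put $d=\frac14\min(s,1-s)$, $U=[s-d,s+d]$ and $b=1-\inf\psi$. Suppose that $\Psi(u_0)\ge-b$ for some $u_0\in U$. For $u\in U$, convexity gives
$$\Psi(u)\ge2\Psi(u_0)-\Psi(2u_0-u)\ge-2b.$$
Hence $\mathbb E_{r_u}e^{\pm dL}=e^{\Psi(u\pm d)-\Psi(u)}\le e^{2b}$. This bounds $\Psi'$, $\Psi''$ and the third absolute moment on $U$, uniformly over such pairs.

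For small $t>0$, choose a pair with
$$\Psi(s+t)\ge\psi(s+t)-t^2\ge\psi(s)+tx-t^2.$$
Since $\Psi(s)\le\psi(s)$, the uniform bounds give $\Psi(s)\ge\psi(s)-O(t)$ and $\Psi'(s)\ge x-O(t)$. Working at $s-t$ gives a second pair with $\Psi(s)\ge\psi(s)-O(t)$ and $\Psi'(s)\le x+O(t)$.

By concavity, every pair on the segment between these two has $\Psi(s)\ge\psi(s)-O(t)$. Along the segment, $\Psi(u)$ varies continuously for each $u$. So does $\Psi'(s)$, because the functions are convex and differentiable. Some pair on the segment therefore has $|\Psi'(s)-x|=O(t)$. Take $t$ small. ∎

**Lemma 2.** *For $s\in(0,1)$ and $\eta>0$ there is a bounded measurable $g$ with*
$$\sup_p\int e^{sg}dp\le e^{\psi(s)+\eta},\qquad\sup_q\int e^{-(1-s)g}dq\le e^{\psi(s)+\eta}. \tag{7}$$

*Proof.* Apply a Borel isomorphism $\mathbb R\to[0,1]$ to each coordinate. We first show that $\mathcal P_\theta(\mathcal I)$ is then weakly compact.

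Write $u=\mathbf y_{\mathcal I}$ and $w=\mathbf y_{\mathcal I^c}$, and let $a$ be the output of the kernel. Given a sequence of kernels, pass to a subsequence along which the laws of $(u,a)$ converge. The limit has the same $u$-marginal, so it comes from a kernel.

For continuous $g_1,g_2$ we have $\mathbb E[g_1(a)g_2(w)]=\mathbb E[g_1(a)\bar g_2(u)]$, where $\bar g_2(u)=\mathbb E[g_2(w)\mid u]$. The law of $u$ is fixed, and $\bar g_2$ can be approximated in $L^1$ by continuous functions. These expectations therefore converge to their value under the limit kernel, which proves compactness.

Next,
$$\int p^{1-s}q^s=\inf_{g\text{ continuous}}\Big[(1-s)\int e^{sg}dp+s\int e^{-(1-s)g}dq\Big].$$
The weighted arithmetic–geometric mean inequality gives "$\le$". For "$\ge$", truncate $\log(q/p)$ and approximate it boundedly in $L^1(p+q)$ by continuous functions.

The bracket is continuous and convex in $g$. It is continuous and affine in $(p,q)$, which ranges over a compact convex set. Sion's theorem [13] therefore allows $\inf_g$ and $\sup_{p,q}$ to be exchanged. Thus for some $g$, the two suprema $M,M'$ in (7) satisfy $(1-s)M+sM'\le e^{\psi(s)+\eta}$. Adding a suitable constant to $g$ turns both into $M^{1-s}M'^s$, which is no larger. ∎

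*Proof of Theorem 1(1).* Suppose that the error exponent of $f$ is at least $\sigma_0$ under every $p^k$ and at least $\sigma_1$ under every $q^k$. We claim that no $x$ satisfies both $I_0(x)<\sigma_0$ and $I_1(x)<\sigma_1$.

If such an $x$ exists, we may assume that (4) has a maximizer there. When $\psi\equiv0$, take $x=0$. Otherwise $\{I_0>0,\ I_1>0\}$ is an open interval containing $0$. An $x$ outside it can be replaced by a point just inside the nearer endpoint.

Apply (1) and (2) with $\tau=kx$ to the pair of Lemma 1. The left side of (1) is at least $e^{-k(I_0(x)+2\eta)-O(\sqrt k)}$. Yet its exponent is at least $\min(\sigma_0,\sigma_1+x)>I_0(x)$. This is a contradiction for small $\eta$, and the claim follows.

At $x=0$, the claim gives $\mathcal E(f)\le E_{\max}$ for $\pi=(\emptyset,\emptyset)$, and $\mathcal S(f)\le S_\pi(z)$ when both sets are nonempty. If only $\mathcal I$ is empty, every $x<x_\pi$ has $I_0(x)<z\le\mathcal E(f)$, so $\mathcal S(f)\le I_1(x)$. Let $x\uparrow x_\pi$. The remaining case is symmetric. ∎

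*Proof of Theorem 2(1).* For every $\mathcal I$ and $\mathcal J$, Algorithm 1 satisfies
$$f_k\le\sum_{\mathcal J'}\phi_{\mathcal I\mathcal J'},\qquad1-f_k\le\sum_{\mathcal I'}(1-\phi_{\mathcal I'\mathcal J}). \tag{8}$$
Set $x_{(\emptyset,\emptyset)}=0$. For each $\pi$, choose $s$ with $sx_\pi-\psi(s)\ge I_0(x_\pi)-1/k$, and take $g$ from Lemma 2 with $\eta=1/k$. Let $\phi_\pi$ be the indicator of $\sum_tg(\mathbf y'(t))\ge kx_\pi$.

Given the past and the attacker's randomness, the law of $\mathbf y'(t)$ lies in the relevant class. Iterating (7) and applying Markov's inequality gives
$$\alpha(\phi_\pi)\le e^{2-kI_0(x_\pi)},\qquad\beta(\phi_\pi)\le e^{2-kI_1(x_\pi)}.$$
Now use (8). ∎

## Appendix B: The Proof of Theorems 1(2) and 2(2)

Let $\rho_k(\tau)=\inf_\phi\{\alpha(\phi)+e^{-\tau}\beta(\phi)\}$.

**Lemma 3.** *Let Assumption 3 hold, let $I_0(x),I_1(x)>0$, and let $s$ attain (4). Uniformly for $|\tau-kx|\le\sqrt k$,*
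$$\rho_k(\tau)\asymp k^{-1/2}e^{k\psi(s)-s\tau}.$$

The factor $k^{-1/2}$ comes from the randomness of the honest sensors. An attacker could suppress it by sending values at which the score hardly depends on them. We show that such values are too rare under the rival explanation for this to go unnoticed.

*Proof.* Let $a$ and $a'$ be the blocks of a report on $\mathcal I\setminus\mathcal J$ and $\mathcal J\setminus\mathcal I$. Let $w$ be the block on $\mathcal I^c$, which contains $a'$, and let $\kappa'$ be the marginal of $\kappa$ on $\mathcal I^c$. An empty block takes a single value.

**Step 1: a real-valued $g$ satisfying (7) with $\eta=0$.** Take $g_j$ from Lemma 2 with $\eta=1/j$. Overwriting the block on $\mathcal I\cap\mathcal J$ by a constant maps each class into itself. We may thus assume that $g_j=g_j(a,w)$.

Apply (7) to $P_0$ and $P_1$. It shows that $(g_j)$ is bounded in $L^2$ of the measure $\min(P_0,P_1)$, which is equivalent to $\kappa$. By weak compactness and Mazur's lemma, there are convex combinations $\tilde g_j$ of $g_j,g_{j+1},\dots$ that converge $\kappa$-a.e. to a finite limit. By convexity, $\tilde g_j$ still satisfies (7) with $\eta=1/j$. Let $G$ be the set of convergence, and let $\tilde g$ be the limit on $G$ and $0$ elsewhere.

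Call a value of $a$, or of $a'$, typical if the corresponding section of $G$ has full measure. Almost all values are typical. Let $T$ replace atypical values by fixed typical ones, and put $g=\tilde g\circ T$.

Under $p\in\mathcal P_0(\mathcal I)$, the block $a'$ is genuine and so almost surely typical. Hence the image $Tp$ belongs to $\mathcal P_0(\mathcal I)$. Given $a$, the law of $w$ is absolutely continuous with respect to $\kappa'$, so $Tp(G)=1$. Fatou's lemma gives $\int e^{sg}dp\le e^{\psi(s)}$. The argument for $q$ is symmetric.

**Step 2: the counter.** Call $a$ flat if $g(a,\cdot)$ is $\kappa'$-a.e. constant. Applying (7) to the attack that always sends $a$ shows that this constant is at most $\psi(s)/s$. The second inequality of (7), with $q=P_1$, then gives
$$P_1(a\text{ is flat})\,e^{-(1-s)\psi(s)/s}\le e^{\psi(s)}.$$
Therefore
$$\log P_1(a\text{ is flat})\le\frac{\psi(s)}s=x-\frac{I_0(x)}s<-I_1(x). \tag{9}$$

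Let $\mathcal G_M$ be the set of $a$ for which there is a rational $b$ such that both sets
$$\{w:-M\le g(a,w)\le b\},\qquad\{w:g(a,w)\ge b+1/M\} \tag{10}$$
have $\kappa'$-measure at least $1/M$. As $M\to\infty$, the sets $\mathcal G_M$ increase to the set of non-flat values. By (9), we can fix $M$ with $P_1(a\notin\mathcal G_M)<e^{-I_1(x)}$.

Let $E$ be the event that $a_t\in\mathcal G_M$ at $2\varepsilon k$ or more times. In state $1$ with $\mathcal J$ compromised, the $a_t$ are genuine and i.i.d. Writing $H$ for the binary entropy, we get
$$\mathbb P(E^c)\le e^{kH(2\varepsilon)}P_1(a\notin\mathcal G_M)^{(1-2\varepsilon)k}\le e^{-k(I_1(x)+\varepsilon)} \tag{11}$$
for a small enough $\varepsilon>0$, which we now fix.

**Step 3: anti-concentration.** Consider state $0$ and any attack on $\mathcal I$. Let $u_t=\mathbf y_{\mathcal I}(t)$, and let $\mathcal V_t$ be generated by $u_1,\dots,u_t$ and the attacker's randomness. Given $\mathcal V_k$, the $a_t$ are fixed and the $w_t$ are independent with laws $P_0(\cdot\mid u_t)$. Put
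$$Z_t=\int e^{sg(a_t,w)}P_0(dw\mid u_t),\qquad\Sigma=\sum_{t\le k}g(a_t,w_t).$$
By Step 1, $\mathbb E[Z_t\mid\mathcal V_{t-1}]\le e^{\psi(s)}\le1$. Hence $\mathbb E\prod_tZ_t\le e^{k\psi(s)}$.

Let $\mathcal U_\delta$ be the set of $u$ for which the $\kappa'$-density of $P_0(\cdot\mid u)$ is below $2M\delta$ only on a set of measure at most $1/(2M)$. By Assumption 3, $P_0(u\notin\mathcal U_\delta)\to0$ as $\delta\to0$. For $u\in\mathcal U_\delta$ and $a\in\mathcal G_M$, both sets in (10) have conditional probability at least $\delta$.

Call $t$ bad if $u_t\notin\mathcal U_\delta$ or $Z_t>1/\delta$. Given $\mathcal V_{t-1}$, this has probability at most $\delta'=P_0(u\notin\mathcal U_\delta)+\delta$. The probability of $\varepsilon k$ or more bad times is thus at most $2^k\delta'^{\,\varepsilon k}$. Fix $\delta$ so that this is at most $e^{-k(I_0(x)+1)}$.

Now condition on $\mathcal V_k$, and suppose that $E$ holds with fewer than $\varepsilon k$ bad times. Tilt the law of each $w_t$ by $e^{sg(a_t,w)}/Z_t$, and write $\tilde{\mathbb E}$ for the resulting expectation. At $\varepsilon k$ or more times, both sets in (10) have tilted probability at least $e^{-M}\delta^2$. With $h=1/(2M)$, inequality (3) gives $Q(\Sigma;h)\le Kk^{-1/2}$ under the tilted law, where $K$ depends only on $M,\delta,\varepsilon$. Consequently
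$$\mathbb P(\Sigma\ge\tau\mid\mathcal V_k)=\Big(\prod_tZ_t\Big)\tilde{\mathbb E}\big[e^{-s\Sigma};\Sigma\ge\tau\big]\le\Big(\prod_tZ_t\Big)\frac{Ke^{-s\tau}}{\sqrt k\,(1-e^{-sh})}.$$
Taking expectations gives, uniformly over attacks,
$$\mathbb P(E\cap\{\Sigma\ge\tau\})\le O(k^{-1/2})\,e^{k\psi(s)-s\tau}+e^{-k(I_0(x)+1)}. \tag{12}$$

**Step 4: the upper bound.** Exchange the two explanations, and replace $(s,g,x,\tau)$ by $(1-s,-g,-x,-\tau)$. Steps 2 and 3 then give an event $E'$, defined through the $a'_t$, with the mirror images of (11) and (12).

Let $\phi$ be the indicator of $E\cap(\{\Sigma\ge\tau\}\cup E'^c)$. In state $0$ an error requires $E\cap\{\Sigma\ge\tau\}$ or $E'^c$. In state $1$ it requires $E'\cap\{\Sigma<\tau\}$ or $E^c$. So for some $\varepsilon'>0$,
$$\alpha(\phi)+e^{-\tau}\beta(\phi)\le O(k^{-1/2})\,e^{k\psi(s)-s\tau}+O\big(e^{-k(I_0(x)+\varepsilon')}\big).$$
The last term is negligible, because $k\psi(s)-s\tau=-kI_0(x)+O(\sqrt k)$.

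**Step 5: the lower bound.** For the pairs of Lemma 1, $\Psi''(s)$ stays bounded away from zero as $\eta\to0$. Otherwise (1) and (2) would give $\rho_k(kx)\ge e^{-kI_0(x)}$ for every $k$, contrary to Step 4.

Take $\eta=1/k$. Under $r_s^k$, the sum $\Lambda$ has mean within $\sqrt k+1$ of $\tau$ and variance of order $k$, and its terms have bounded third moments. The Berry–Esseen theorem gives constants $K_1,K_2>0$ such that
$$\mathbb P(|\Lambda-\tau|\le b)\ge(K_1b-K_2)/\sqrt k\qquad(0<b\le\sqrt k).$$
Choose $b=(K_2+1)/K_1$ and apply (1). ∎

Two different maximizers $s$ would give incompatible orders at $\tau=kx+\sqrt k$. The maximizer is therefore unique.

*Proof of Theorems 1(2) and 2(2).* Since $S(z)>0$, Lemma 3 applies at $x_\pi$ for every $\pi\ne(\emptyset,\emptyset)$. Write $D_\pi=k^{-\gamma_\pi}e^{-kS_\pi(z)}$.

If both sets are nonempty, take $\tau=0$. The least value of $\max(\alpha,\beta)$ then has order $D_\pi$.

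If $\mathcal I=\emptyset$, take $\tau=kx_\pi-(\log k)/(2s_\pi)+b$ with $b$ constant. Then
$$\rho_k(\tau)\asymp e^{-s_\pi b}e^{-kz},\qquad e^{\tau-kz}=e^bD_\pi,$$
with implied constants that do not depend on $b$. For $b$ sufficiently negative, $\rho_k(\tau)\ge2e^{-kz}$, so $\alpha\le e^{-kz}$ forces $\beta\ge e^bD_\pi$. For $b$ sufficiently positive, the test of Step 4 has $\alpha+e^{-\tau}\beta\le e^{-kz}/N$. It thus has $\alpha\le e^{-kz}/N$ and $\beta\le e^bD_\pi$. The case $\mathcal J=\emptyset$ is symmetric.

A detector is a test for every pair, so $\epsilon_k^*(z)$ is at least a constant times $\max_\pi D_\pi\asymp k^{-\Gamma(z)}e^{-kS(z)}$. Conversely, use the tests above in (8). For $(\emptyset,\emptyset)$ use the likelihood ratio test, whose errors are at most $e^{-kE_{\max}}\le e^{-kz}/N$ for large $k$. ∎

## Appendix C: The Proof of Theorem 3

**Part I: the converse.** For $v\in[0,1]^m$, let $R_v$ be the product law whose $l$-th factor is proportional to $\nu^{1-v_l}\mu^{v_l}$. The map $v\mapsto R_v$ is injective and continuous in total variation. The tilted laws between $R_v$ and $R_{v'}$ are $R_{(1-s)v+sv'}$.

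Let $\mathcal I$ and $\mathcal J$ range over the sets with size in $\mathcal N$. Flipping the distribution on the compromised sensors gives the one-round law $R_{1_{\mathcal I}}$ in state $0$ and $R_{1-1_{\mathcal J}}$ in state $1$. Since $m>2n$, all these vertices of the cube are distinct. For positive weights $\omega_i,\omega'_j$, put
$$p_{\mathcal I}=\omega_{|\mathcal I|}R^k_{1_{\mathcal I}},\qquad q_{\mathcal J}=\omega'_{|\mathcal J|}R^k_{1-1_{\mathcal J}}.$$

**Lemma 4.** *There is $c'>0$ such that the following holds for large $k$, uniformly in the weights. Suppose that all weights are at least $e^{k\delta/2}$ and that $\int\min(p_{\mathcal I},q_{\mathcal J})\le2$ for all $\mathcal I,\mathcal J$. Then for $\mathcal I\ne\mathcal I'$ and $\mathcal J\ne\mathcal J'$,*
$$\int\min(p_{\mathcal I},p_{\mathcal I'},q_{\mathcal J})\le e^{-c'k},\qquad\int\min(p_{\mathcal I},q_{\mathcal J},q_{\mathcal J'})\le e^{-c'k}.$$

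*Proof.* Let $\Psi$ belong to the one-round laws of $(\mathcal I,\mathcal J)$, and let $\omega,\omega'$ be their weights. Choose $s_0>0$ so small that, for all of the finitely many pairs,
$$\Psi'(s_0)<0<\Psi'(1-s_0),\qquad\Psi(s_0),\Psi(1-s_0)\ge-\delta/4.$$
With $\tau=\log(\omega/\omega')$, the quantity $\int\min(p_{\mathcal I},q_{\mathcal J})$ is $\omega$ times the middle term of (1). That term is nonincreasing in $\tau$.

If $\tau\le k\Psi'(s_0)$, apply (1) and (2) with $s=s_0$ at the threshold $k\Psi'(s_0)$. This bounds $\int\min(p_{\mathcal I},q_{\mathcal J})$ below by $e^{k\delta/4-O(\sqrt k)}>2$, which is excluded. Symmetrically, $\tau\ge k\Psi'(1-s_0)$ is excluded.

So $\tau=k\Psi'(s)$ for some $s\in[s_0,1-s_0]$. Now (1) and (2) give $\omega^{1-s}\omega'^se^{k\Psi(s)}\le e^{O(\sqrt k)}$. Pointwise, therefore,
$$\min(p_{\mathcal I},q_{\mathcal J})\le p_{\mathcal I}^{1-s}q_{\mathcal J}^s\le e^{O(\sqrt k)}R_v^k,\qquad v=(1-s)1_{\mathcal I}+s(1-1_{\mathcal J}).$$

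The same holds for $(\mathcal I',\mathcal J)$, with a point $v'$. No three vertices of a cube are collinear, so $v$ and $v'$ lie in fixed disjoint compact segments. Hence $\int\sqrt{R_vR_{v'}}\le e^{-2c'}$ for a fixed $c'>0$, and
$$\int\min(p_{\mathcal I},p_{\mathcal I'},q_{\mathcal J})\le e^{O(\sqrt k)}\int\sqrt{R_v^kR_{v'}^k}\le e^{-c'k}.$$
The other bound is symmetric. ∎

As each $(\alpha_{ij},\beta_{ij})$ ranges over $\mathcal R_{(m-i-j)k}$, the vectors in (5) form a compact convex set. By the separating hyperplane theorem, it suffices to prove $V\le(1+e^{-ck})W$ for all positive weights, where
$$V=\min\Big[\sum_i\tbinom mi\omega_iA_i+\sum_j\tbinom mj\omega'_jB_j\Big],$$
$$W=\sum_i\tbinom mi\omega_ie_k(0,i)+\sum_j\tbinom mj\omega'_je_k(1,j).$$

There are $\binom mi\binom{m-i}j=\binom mj\binom{m-j}i$ disjoint pairs of sizes $i$ and $j$. For such a pair, the two flipped laws agree on $\mathcal I\cup\mathcal J$, and they are $\nu$ against $\mu$ elsewhere. Minimizing over each test separately gives
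$$V=\sum_{\mathcal I\cap\mathcal J=\emptyset}\int\min(p_{\mathcal I},q_{\mathcal J}).$$
Flipping is an admissible attack, so
$$W\ge\int\min\Big(\sum_{\mathcal I}p_{\mathcal I},\sum_{\mathcal J}q_{\mathcal J}\Big)>0. \tag{13}$$

Scale the weights so that $W=1$. Then raise every weight below $e^{k\delta/2}$ to that value. This does not decrease $V$. All errors are at most $e^{-k\delta}$, so the new value of $W$ is at most $1+2^{m+1}e^{-k\delta/2}\le2$ for large $k$. By (13), the new weights satisfy the hypotheses of Lemma 4.

At each sample point, let $\mathcal I^*$ and $\mathcal J^*$ index the largest $p_{\mathcal I}$ and the largest $q_{\mathcal J}$. Then $\min(p_{\mathcal I^*},q_{\mathcal J^*})$ is at most the integrand in (13). Every other pairwise minimum equals one of the triple minima in Lemma 4, as is seen by inserting $p_{\mathcal I^*}$ or $q_{\mathcal J^*}$. Summing and integrating,
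$$V\le1+O(e^{-k\delta/2})+O(e^{-c'k})\le1+e^{-ck}$$
for any $c<\min(c',\delta/2)$ and large $k$.

**Part II: achievability.** The statistic $T_{ij}$ is nondecreasing in each $\Lambda_l$. Let $\theta=0$, and let $\mathcal I$ be compromised, with $|\mathcal I|=i$. Raising the compromised values above all others shows that
$$T_{ij}\le\max\Big\{\sum_{l\in\mathcal K}\Lambda_l:\ \mathcal K\subseteq\mathcal I^c,\ |\mathcal K|=m-i-j\Big\}.$$
There are $\binom{m-i}j$ such sets, and they contain only honest sensors. Since $\phi_{ij}$ is nondecreasing, $\mathbb E\,\phi_{ij}(T_{ij})\le\binom{m-i}j\alpha_{ij}$. As $f_k\le\sum_j\phi_{ij}(T_{ij})$, we get $e_k(0,i)\le A_i$.

For $\theta=1$, lower the compromised values instead, and use $1-f_k\le\sum_i(1-\phi_{ij}(T_{ij}))$. ∎

## Appendix D: The Proof of Corollaries 2 and 3

*Proof of Corollary 2.* Let $X(a)$ be the least $\beta$ in $\mathcal R_{(m-n)k}$ subject to $\alpha\le a$. This function is convex and nonincreasing, so
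$$|X((1\pm\eta)a_k)-X(a_k)|\le2\eta X(a_k/2)\qquad(0\le\eta\le1/2).$$
The last argument of Appendix B, applied to $m-n$ unattacked sensors, shows that $X(a_k/2)\asymp X(a_k)$. Changing $a_k$ by a factor $1+O(e^{-ck})$ thus changes $X_k$ by such a factor. The same holds for $Y_k$.

Take $\mathcal N=\{0,n\}$. Then (5) reads
$$A_0=\alpha_{00}+\tbinom mn\alpha_{0n},\qquad A_n=\alpha_{n0}+\tbinom{m-n}n\alpha_{nn},$$
$$B_0=\beta_{00}+\tbinom mn\beta_{n0},\qquad B_n=\beta_{0n}+\tbinom{m-n}n\beta_{nn}.$$

For the upper bound, apply Theorem 3(2) with $\alpha_{00},\beta_{00}\le e^{-kmC}$, with $\alpha_{0n}=\beta_{n0}=(1-e^{-k(mC-z)})a_k$, and with the best $\phi_{nn}$.

For the lower bound, Theorem 2(2) lets us restrict to detectors with $\epsilon_k(n)\le e^{-kS(z)/2}$. Theorem 3(1) then gives tests with $\alpha_{0n},\beta_{n0}\le(1+e^{-ck})a_k$ and $\max(A_n,B_n)\le(1+e^{-ck})\epsilon_k(n)$. By the first paragraph, $\beta_{0n}\ge(1-O(e^{-ck}))X_k$ and $\alpha_{n0}\ge(1-O(e^{-ck}))Y_k$. The formula follows. ∎

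*Proof of Corollary 3.* Formula (6) is Theorem 3 with $\mathcal N=\{i\}$. The converse applies because $\varepsilon_\ell=e^{-\ell C+o(\ell)}$ is exponentially small.

For the second statement take $\mathcal N=\{0,\dots,n\}$, and let each $\phi_{ii}$ be minimax. For $i\ne j$, let $\phi_{ij}$ have threshold $2(j-i)Ck$. Chernoff's bound gives
$$\alpha_{ij}\le e^{-kF(s)},\qquad\beta_{ij}\le e^{-k(F(s)-2(j-i)C)},$$
where $F(s)=2s(j-i)C-(m-i-j)\Psi_{\nu,\mu}(s)$ and $0<s<1$.

The hypothesis $\Psi'_{\nu,\mu}(1/2)=0$ gives $F(1/2)=(m-2i)C$ and $F'(1/2)\ne0$. Hence $F(s)>(m-2i)C$ for some $s$. For this $s$, the exponents of the two bounds strictly exceed $(m-2i)C$ and $(m-2j)C$, respectively. In (5), every term with $i\ne j$ is therefore exponentially smaller than the diagonal term, and Theorem 3(2) completes the proof. ∎
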